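\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\E}{E}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{theorem}[proposition]{Theorem}

\title{A Short Convergence Proof for Direct Loss Minimization\\ with Biased Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Sheth and Khardon showed that direct loss minimization (DLM) for sparse Gaussian processes converges with high probability when it is run with biased Monte Carlo gradients (bMC). This paper gives a short, self-contained proof. The bMC gradient is a Lipschitz function of ordinary sample means, so the formula for the variance of a mean shows that its errors are square summable. Two elementary inequalities then give convergence. The argument needs no case analysis and no external theorem on gradient methods. It also proves more: convergence holds with probability 1, with fewer samples and without smoothing the estimate. In addition, we justify the smoothness property on which the original analysis relies.
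\end{abstract}

\section{Introduction}

An approximate Bayesian posterior is often judged by the loss of its predictions, and {\em direct loss minimization} (DLM) uses that loss as the training criterion \citep{Sheth2020}. For log loss, with observations $y_i$, latent values $f_i$, prior $p$ and approximate posterior $q$, the objective is
\[
-\frac1n\sum_{i=1}^n \log \E_{q(f_i)}[p(y_i|f_i)]+\frac{\beta}{n}\,d_{KL}(q\|p).
\]
Since the logarithm is outside the expectation, the gradient of each loss term is a ratio of two expectations. The bMC algorithm replaces both by sample means, and the resulting estimate is biased.

The main theorem of \citet[Corollary~5]{Wei2021} states that bMC nevertheless converges, with probability at least $1-\delta$, if its sample size grows fast enough. Their proof controls every numerator and denominator in relative error. This calls for a relative Hoeffding lemma, a comparison of signs, and a separate case for numerators with mean zero. Convergence is then imported from \citet[Proposition~3.7]{Bertsekas1996}. To reach probability 1 they change the algorithm and give a second, longer proof based on supermartingales.

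We make two observations that remove these steps. The first is that it is easier to analyze the sample means, which are unbiased, than their ratios. The squared errors of the means have a finite expected sum, and therefore a finite sum almost surely. This one fact keeps the denominators away from zero and also makes the gradient errors square summable. The second observation is that square summable errors are all that is needed: the series that bounds the decrease of the objective also bounds the total variation of the squared gradient norm.

One point in the original statement needs correction. It includes the assertion that the objective has a Lipschitz gradient, which is false globally because of the log-determinant in the KL term. We prove that the gradient is Lipschitz on the path taken by the algorithm, and this suffices.

To summarize, the paper proves the convergence theorem for bMC from first principles, and one argument yields both the original result and its probability 1 version.

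\section{DLM and bMC for Sparse GP}

This section recalls the setting of \citet{Wei2021}. The prior over the pseudo values is $\N(0,K)$ with $K\succ0$, and the approximate posterior is $\N(m,V)$. The parameter $r=(m,V)$ ranges over the convex set $\D=\{(m,V):V\succ0\}$, with the Euclidean norm on its entries. The marginals are $q(f_i|r)=\N(\mu_i,v_i)$, where
\[
\mu_i=a_{i,1}^\top m+b_{i,1},\qquad v_i=a_{i,2}^\top Va_{i,2}+b_{i,2},
\]
and the fixed coefficients are such that $v_i>0$ on $\D$. Sparse Gaussian processes (GP) have this form, and a nonzero prior mean can be absorbed in $b_{i,1}$. Write $\ell_i(f)=p(y_i|f)$, and let $z(r)\in\mathbb{R}^{3n}$ collect the means of the likelihoods and their first two derivatives:
\[
z_{ik}(r)=\E_{q(f_i|r)}\big[\ell_i^{(k)}(f_i)\big],\qquad k=0,1,2.
\]
The objective is $h(r)=-\frac1n\sum_i\log z_{i0}(r)+R(r)$, where $R=\frac\beta n d_{KL}(\N(m,V)\|\N(0,K))\ge0$. We take $\beta>0$ and discuss $\beta=0$ in the appendix. The standard Gaussian identities $\partial z_{i0}/\partial\mu_i=z_{i1}$ and $\partial z_{i0}/\partial v_i=z_{i2}/2$, which follow by integration by parts under Assumption~\ref{ass:bounds} below, give
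\[
\nabla h(r)=F(z(r))+\nabla R(r),
\]
where
\begin{equation}\label{eq:F}
F(z)=-\frac1n\sum_i\Big(\frac{z_{i1}}{z_{i0}}\,a_{i,1},\ \frac{z_{i2}}{2z_{i0}}\,a_{i,2}a_{i,2}^\top\Big),
\qquad
\nabla R(r)=\frac\beta n\Big(K^{-1}m,\ \tfrac12(K^{-1}-V^{-1})\Big).
\end{equation}

At step $t=1,2,\ldots$, bMC draws $L_{t,i}$ fresh independent samples from $q(f_i|r_t)$, where $L_{t,i}$ may depend on the past. Let $\hat z_{t,ik}$ be the average of $\ell_i^{(k)}$ over these samples, and let $\hat z_t$ be the vector of these averages. The update is
\[
r_{t+1}=r_t+\gamma_td_t,\qquad d_t=-F(\hat z_t)-\nabla R(r_t).
\]
Thus $d_t=-\nabla h(r_t)+w_t$, with error
\begin{equation}\label{eq:w}
w_t=F(z(r_t))-F(\hat z_t).
\end{equation}
As in the original result, we consider runs for which these formulas are defined, that is, $V_t\succ0$ and $\hat z_{t,i0}>0$. The {\em path} of a run is the union of the segments $[r_t,r_{t+1}]$.

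\section{Convergence of bMC}

We start with a deterministic statement about gradient descent with errors.

\begin{proposition}\label{prop:descent}
Let $r_{t+1}=r_t+\gamma_td_t$ and $d_t=-\nabla h(r_t)+w_t$, where $0<\gamma_t\to0$, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t\|w_t\|^2<\infty$. If $h$ is bounded below and $\nabla h$ is $C$-Lipschitz on the path, then $h(r_t)$ has a finite limit and $\nabla h(r_t)\to0$.
\end{proposition}

\begin{proof}
Let $g_t=\nabla h(r_t)$ and $e_t=\gamma_t(\|g_t\|^2+\|d_t\|^2)$, and take $t$ large enough that $C\gamma_t\le\frac12$. Integrating $\nabla h$ along $[r_t,r_{t+1}]$ and using $2g_t^\top d_t=\|w_t\|^2-\|g_t\|^2-\|d_t\|^2$, we get
\[
h(r_{t+1})-h(r_t)\le\gamma_tg_t^\top d_t+\tfrac C2\gamma_t^2\|d_t\|^2\le\tfrac12\gamma_t\|w_t\|^2-\tfrac14e_t .
\]
So $h(r_t)+\frac12\sum_{s\ge t}\gamma_s\|w_s\|^2$, which is bounded below, drops by at least $e_t/4$ at step $t$. Hence $h(r_t)$ converges and $\sum_te_t<\infty$. Since $\|g_{t+1}-g_t\|\le C\gamma_t\|d_t\|$, we also have
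\[
\big|\|g_{t+1}\|^2-\|g_t\|^2\big|\le2C\gamma_t\|g_t\|\|d_t\|+C^2\gamma_t^2\|d_t\|^2\le2Ce_t .
\]
Therefore $\|g_t\|^2$ converges. The limit is $0$ because $\sum_t\gamma_t\|g_t\|^2<\infty$ and $\sum_t\gamma_t=\infty$.
\end{proof}

The condition on the likelihood is the one used by \citet{Wei2021}.

\begin{assumption}\label{ass:bounds}
For some finite constants and all $i$, we have $0\le\ell_i\le B$, $\ b'\le\ell_i'\le B'$ and $b''\le\ell_i''\le B''$.
\end{assumption}

Let $B^*$ be the largest absolute value of these constants, and let $(W_0,W_1,W_2)=(B,\,B'-b',\,B''-b'')$. The main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:bounds} holds, that $0<\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, and that $z_{i0}(r_t)\ge\zeta>0$ for all $t$ and $i$.
\begin{enumerate}
\item[(a)] If $\E\sum_{t,i}1/L_{t,i}<\infty$, then with probability 1 the gradient $\nabla h$ is Lipschitz on the path, $h(r_t)$ has a finite limit, and $\nabla h(r_t)\to0$.
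\item[(b)] Suppose that $\sum_t\gamma_t^2<\infty$, that $\delta_t>0$ and $\sum_t\delta_t=\delta<1$, and that
\begin{equation}\label{eq:L}
L_{t,i}>\frac{\log(6n/\delta_t)}{2\gamma_t^2}\max_{k=0,1,2}\frac{W_k^2}{P_{t,ik}^2},
\qquad
P_{t,ik}=\begin{cases}|z_{ik}(r_t)|&\text{if }z_{ik}(r_t)\ne0,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
Then (a) applies. Moreover, with probability at least $1-\delta$ there is a constant $c_3$ such that $\|w_t\|\le c_3\gamma_t$ for all $t$.
\end{enumerate}
\end{theorem}

Part (b) has the hypotheses of Corollary~5 of \citet{Wei2021} and contains its conclusions, with the Lipschitz property corrected as explained above.\footnote{We follow the numbering of the arXiv version, where the step size condition $\sum_t\gamma_t^2<\infty$ is misprinted as $\sum_t\gamma_t^2=0$.} Besides convergence, that corollary asserts three conditions on the decomposition $d_t=s_t+w_t$. Two of them hold trivially for $s_t=-\nabla h(r_t)$, and the third is the bound on $\|w_t\|$ in (b). We include this bound to recover the whole statement, but our proof of convergence does not use it.

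We need only one property of $F$. For every $\eta>0$, $F$ is bounded and Lipschitz on
\[
S_\eta=\{z:\ z_{i0}\ge\eta,\ |z_{i1}|\le B^*,\ |z_{i2}|\le B^*\text{ for all }i\},
\]
because this set is convex and the ratios in \eqref{eq:F} and their partial derivatives are bounded on it.

In contrast, the term $V^{-1}$ in $\nabla R$ blows up as $V\to0$, and a lower bound on $z_{i0}$ does not prevent this. The next lemma shows that this very term pushes the iterates away from the singularity.

\begin{lemma}\label{lem:path}
Under the common hypotheses of Theorem~\ref{thm:main}, $\nabla h$ is Lipschitz on the path of any run in which $F(\hat z_t)$ is bounded.
\end{lemma}

\begin{proof}
Let $c=\beta/n$. By \eqref{eq:F}, the update has the form
\[
m_{t+1}=(I-\gamma_tcK^{-1})m_t+\gamma_tu_t,\qquad V_{t+1}=V_t+\tfrac12\gamma_tcV_t^{-1}+\gamma_tU_t,
\]
where $\|u_t\|,\|U_t\|\le G$ for some $G>0$. Let $\kappa=\lambda_{\min}(cK^{-1})$ and $\rho=c/(2G)$. For large $t$,
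\begin{align*}
\|m_{t+1}\|&\le(1-\gamma_t\kappa)\|m_t\|+\gamma_tG\le\max\{\|m_t\|,\,G/\kappa\},\\
\lambda_{\min}(V_{t+1})&\ge\min_x\big[x+\gamma_tG(\rho/x-1)\big]\ge\min\{\lambda_{\min}(V_t),\,\rho/2\}.
\end{align*}
Here $x$ runs over the eigenvalues of $V_t$; the bracket is at least $x$ if $x\le\rho$, and at least $\rho-\gamma_tG\ge\rho/2$ otherwise. Hence $m_t$ is bounded and the path lies in $\{V\succeq\lambda I\}$ for some $\lambda>0$. In particular $d_t$ is bounded.

On $\{V\succeq\lambda I\}$ the map $\nabla R$ is Lipschitz. So is $z$, because $v_i\ge\lambda\|a_{i,2}\|^2+b_{i,2}>0$ there, and differentiating the Gaussian density gives
\begin{equation}\label{eq:score}
|\partial z_{ik}/\partial\mu_i|\le B^*/\sqrt{v_i},\qquad|\partial z_{ik}/\partial v_i|\le B^*/v_i .
\end{equation}
The lengths $\gamma_t\|d_t\|$ of the segments tend to $0$, so $z_{i0}\ge\zeta/2$ on all but finitely many of them. On the others $z_{i0}$ is continuous and positive. Thus $z$ maps the path into some $S_\eta$, and $\nabla h=F\circ z+\nabla R$ is Lipschitz on the path.
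\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Given the past, $\hat z_{t,ik}$ has mean $z_{ik}(r_t)$ and variance at most $(B^*)^2/L_{t,i}$. Therefore
\begin{equation}\label{eq:var}
\E\sum_t\|\hat z_t-z(r_t)\|^2\le3(B^*)^2\,\E\sum_{t,i}\frac1{L_{t,i}}<\infty,
\end{equation}
and the sum on the left is finite with probability 1. Fix a run for which it is finite. Its terms tend to $0$, so the positive numbers $\hat z_{t,i0}$ are eventually at least $\zeta/2$, and all the points $\hat z_t$ and $z(r_t)$ lie in one set $S_\eta$. Since $F$ is bounded there, Lemma~\ref{lem:path} applies. Since $F$ is Lipschitz there, \eqref{eq:w} gives $\sum_t\|w_t\|^2<\infty$. Finally $h\ge-\log B$, and Proposition~\ref{prop:descent} gives convergence.

(b) We have $W_0/P_{t,i0}\ge1$ and $\log(6n/\delta_t)>1$. So $1/L_{t,i}<2\gamma_t^2$, and (a) applies.

For the additional bound we use the inequality of \citet{Hoeffding1963}: the mean of $L$ i.i.d.\ variables with values in an interval of length $W$ deviates from its expectation by more than $s$ with probability at most $2e^{-2Ls^2/W^2}$. Applied given the past, it shows that under \eqref{eq:L} each inequality $|\hat z_{t,ik}-z_{ik}(r_t)|\le\gamma_tP_{t,ik}$ fails with probability at most $\delta_t/(3n)$. So all of them hold with probability at least $1-\delta$. In that case, whenever $\gamma_t\le\frac12$, we have $\hat z_t\in S_{\zeta/2}$ and
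\[
\|w_t\|\le\Lambda\sqrt{3n}\,\max\{1,B^*\}\,\gamma_t,
\]
where $\Lambda$ is the Lipschitz constant of $F$ on $S_{\zeta/2}$. If there are steps with $\gamma_t>\frac12$, they are finite in number and we enlarge the constant to cover them.
\end{proof}

Neither probability estimate uses $\zeta$. If the run is defined and satisfies $z_{i0}(r_t)\ge\zeta$ only on some event, we sum over the steps that are executed, and the conclusions hold on that event with the same exceptional probabilities.

For $\gamma_t=1/t$, condition \eqref{eq:L} requires at least of order $t^2$ samples, and it involves the expectations that the algorithm is trying to estimate. Part (a) allows the fixed schedule $L_{t,i}=\lceil t\log^2(t+1)\rceil$. The appendix reduces this to $\lceil\log^2(t+1)\rceil$ and derives the result for the smoothed algorithm.

\section{Related Work}

The theorem, its assumptions and the bMC analysis that we simplify are due to \citet{Wei2021}, and we know of no other proof of their result. The use of Hoeffding's inequality and a union bound for the last claim of part (b) is also theirs. In that step our only change is to replace the sign and case analysis by the Lipschitz property of $F$.

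Gradient descent with errors is a classical subject \citep{Bertsekas1996,Bertsekas2000}, and we do not claim Proposition~\ref{prop:descent} as a new result. Its first inequality is standard; see \citet{Ajalloeian2020}, and \citet{Li2021} for the form that retains the step length. Adding the tail of the error series to the objective is used, for example, by \citet{Khanh2024} and \citet{Zhou2024}. \citet{Mordukhovich2026} work with the same summability condition on the errors and obtain analogues of both parts of $\sum_te_t$.

The harder step in such results is to pass from $\sum_t\gamma_t\|g_t\|^2<\infty$ to $g_t\to0$. It is commonly done by contradiction, following the excursions of $\|g_t\|$ between two levels, or through a separate lemma on sequences \citep{Bertsekas2000,Orabona2020,Li2022,Khanh2024}. The idea of showing directly that $\|g_t\|^2$ converges comes from \citet{Bottou1998}, see also \citet{Bottou2018}, where it is used for unbiased gradients under assumptions on higher derivatives. With square summable errors it takes one line and needs only a Lipschitz gradient.

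Finally, controlling Monte Carlo error through growing sample sizes is well established, for example in the analysis of proximal gradient methods by \citet{Atchade2017}. In Gaussian variational inference, \citet{Domke2020} points out that the entropy term is not smooth and handles this with projected or proximal steps, and \citet{Lambert2022} bound the eigenvalues of the covariance iterates for a different update. Lemma~\ref{lem:path} is in the same spirit and applies to the unmodified bMC update.

\section{Conclusion}

The paper shows that convergence of bMC follows from the variance of a sample mean, the Lipschitz continuity of a ratio, and an elementary analysis of the gradient steps. The bias of the estimate never has to be computed, and the result holds with probability 1. Like the original theorem, the analysis requires the sample size to grow, so it does not cover the fixed sample sizes used in practice.

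\appendix
\section{Variants of the Convergence Result}

The following variants keep the common hypotheses of Theorem~\ref{thm:main}. None of them is needed for its proof.

\paragraph{Smooth-bMC:}
Corollary~9 of \citet{Wei2021} adds $\nu_t=\gamma_t\zeta$ to each denominator and uses \eqref{eq:L} with $\delta_t=\gamma_t^4$, where $\sum_t\gamma_t^2<\infty$. Again $1/L_{t,i}<2\gamma_t^2$ for large $t$, so \eqref{eq:var} holds. Smoothing increases $\hat z_{t,i0}$ by at most $\nu_t$, and $\sum_t\nu_t^2<\infty$, so $\sum_t\|\hat z_t-z(r_t)\|^2$ remains finite. The rest of the proof of (a) is unchanged. Every limit point of $r_t$ lies in $\{V\succeq\lambda I\}$, where $\nabla h$ is continuous, and is therefore stationary.

\paragraph{Smaller samples:}
Part (a) also holds for deterministic sizes $L_{t,i}=L_t$ with $\sum_t\gamma_t/L_t<\infty$ and $L_t/\log t\to\infty$. Indeed, its proof needs only that, almost surely, $\sum_t\gamma_t\|\hat z_t-z(r_t)\|^2<\infty$ and $\hat z_{t,i0}\ge\zeta/2$ for large $t$. The first fact follows by inserting the weights $\gamma_t$ in \eqref{eq:var}. The second follows from the Borel--Cantelli lemma, since Hoeffding's inequality bounds the probability of $|\hat z_{t,i0}-z_{i0}(r_t)|>\zeta/2$ by the summable quantity $2e^{-L_t\zeta^2/(2B^2)}$. For $\gamma_t=1/t$ we can thus take $L_t=\lceil\log^2(t+1)\rceil$.

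\paragraph{No regularization:}
We used $\beta>0$ only in Lemma~\ref{lem:path}, so the theorem holds for $\beta=0$ whenever the Lipschitz assertion of \citet{Wei2021} is valid. Concretely, when $\beta=0$ we have $d_t=-F(\hat z_t)$, and the last paragraph of the proof of the lemma applies as soon as $z$ is Lipschitz on $\D$. By \eqref{eq:score}, this is so if all $b_{i,2}>0$. It is also so if the $\ell_i$ have bounded third and fourth derivatives, since then $\partial z_{ik}/\partial\mu_i=\E[\ell_i^{(k+1)}]$ and $\partial z_{ik}/\partial v_i=\frac12\E[\ell_i^{(k+2)}]$. This covers all the likelihoods listed in that paper (logistic, Gaussian, probit, both Poisson models and Student's t).

For $\beta=0$ the Lipschitz assertion can fail without such a condition, and we make no claim in that case. For example, take $n=1$, $\mu_1=m$, $v_1=V$, and a positive $\ell_1$ whose second derivative is continuous but not locally Lipschitz. As $V\to0$, $\partial h/\partial V$ tends to $-\ell_1''(m)/(2\ell_1(m))$, which is not Lipschitz in $m$.

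\end{document}
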